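# A short proof of the Wei–Tan convergence theorems for common zeros of accretive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Tan introduced a three-step viscosity scheme for two finite families of m-accretive mappings with a common zero in a real Hilbert space. We derive their strong and weak convergence theorems from one telescoping inequality for the diameter of the set of points computed in an iteration. No resolvent identity, implicit path or convergence lemma for real sequences is used. The proof also needs fewer hypotheses. For resolvent parameters bounded away from zero, convergence is strong if the sum of the three viscosity weights tends to zero and is not summable, and weak if it is summable.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** accretive mapping; common zero; resolvent; viscosity approximation; strong and weak convergence

## 1 Introduction and preliminaries

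Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Expanding $\|(w-p)-(w-z)\|^2$ gives, for all $w,z,p\in H$,

$$\|w-z\|^2=\|z-p\|^2-\|w-p\|^2+2\langle w-z,w-p\rangle. \tag{1.1}$$

The metric projection $P_Cx$ is the unique $p\in C$ with $\langle x-p,p-q\rangle\ge0$ for all $q\in C$, and $P_C$ is nonexpansive. A *contraction* with constant $k\in(0,1)$ is a $k$-Lipschitz mapping $f:C\to C$.

A possibly set-valued mapping $A$ in $H$ is *accretive* if $\langle x'-y',x-y\rangle\ge0$ whenever $x'\in Ax$ and $y'\in Ay$. It is *m-accretive* if, in addition, $I+rA$ is onto for every $r>0$. Its resolvent $J_r^A=(I+rA)^{-1}$ is then a single-valued mapping from $H$ into the domain of $A$, and

$$r^{-1}(z-J_r^Az)\in A(J_r^Az),\qquad z\in H. \tag{1.2}$$

The points of $A^{-1}0=\{x:0\in Ax\}$ are the stationary states of the evolution $x'(t)\in-Ax(t)$. The basic way to approximate them is the proximal iteration $x_{n+1}=J^A_{r_n}x_n$, studied by Rockafellar [1]. Qin and Su [2] obtained strong convergence for a relaxed version anchored at a point $u$. For common zeros of a finite family, Zegeye and Shahzad [3] used

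$$x_{n+1}=\alpha_nu+(1-\alpha_n)Wx_n,$$

where $W$ is a convex combination of the identity and the resolvents. Hu and Liu [4] allowed the resolvent parameter to vary.

In 2014, Wei and Tan [5] combined these constructions with the viscosity method of Moudafi [6], in which a contraction $f$ takes the place of the anchor. Their scheme is

$$\begin{cases}x_1\in C,\\ y_n=\beta_nf(x_n)+(1-\beta_n)S_nx_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_ny_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n,\end{cases} \tag{A}$$

where

$$S_n=J_{r_n}^{A_m}\cdots J_{r_n}^{A_1},\qquad W_n=a_0I+\sum_{j=1}^la_jJ_{r_n}^{B_j},$$

and the m-accretive mappings $A_i,B_j$ have a common zero. Their main result [5, Theorem 2.2] gives strong convergence when $\alpha_n,\beta_n,\vartheta_n\to0$, $\sum\beta_n=\infty$, $r_n\to r^*>0$, and all four parameter sequences have bounded variation. Its proof uses the resolvent identity, two lemmas identifying fixed point sets, the convergence of the implicit viscosity path [7], and two applications of Xu's lemma on real sequences [8]. A separate argument [5, Theorem 2.1] gives weak convergence when the weights are summable and $r_n\to\infty$.

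For schemes with one viscosity step and resolvent-like mappings, bounded variation is known to be unnecessary; see Hirstoaga [9], Maingé [10], and Aoyama and Kohsaka [11]. The shortest proofs known to us bring the squared error $e_n$ into a recursion

$$e_{n+1}\le(1-\gamma_n)e_n+\gamma_nh_n-\rho_n, \tag{1.3}$$

with a residual $\rho_n\ge0$. They then apply either Maingé's lemma together with Xu's, or a combined lemma such as those of Saejung and Yotkaew [12] and He and Yang [13]. The closest recent argument is that of Sulaver [14, Lemmas 2.1–2.3 and Theorem 3.1]. It treats a scheme with one viscosity step and examines only subsequences on which $\rho_n=O(\gamma_n)$.

We prove both theorems of [5] without (1.3) and without these lemmas. First, we treat all points computed in the $n$th iteration as one set. Adding (1.1) along the iteration bounds the diameter of this set, and the three viscosity steps then act as one step of weight

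$$\lambda_n=\alpha_n+\beta_n+\vartheta_n .$$

Second, we examine only the indices at which $e_n$ fails to drop by a small fixed multiple of $\lambda_n$. At these indices the same inequality bounds $e_{n+1}$ directly.

The second idea modifies Maingé's use of the indices at which the error increases [10]. The tolerance proportional to $\lambda_n$ is familiar from subgradient methods with non-summable steps [15]. Adding residuals over products and convex combinations is standard [16, Section 2.1], and the weak convergence proof ends with Opial's argument [17].

Apart from the facts above, we use only Banach's contraction principle and the weak sequential compactness of closed balls in $H$. The following classical lemma is included with its proof.

**Lemma 1.1** *Let $A$ be m-accretive. Then $A^{-1}0$ is closed and convex, and*

$$\|J_r^Az-z\|^2\le\|z-p\|^2-\|J_r^Az-p\|^2\qquad(z\in H,\ p\in A^{-1}0,\ r>0). \tag{1.4}$$

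*Proof* If $0\in Ap$, then (1.2) and accretivity give $\langle z-J_r^Az,J_r^Az-p\rangle\ge0$ for all $z$. So (1.4) follows from (1.1). Conversely, if $p$ satisfies these inner product inequalities for all $z$, the choice $z=p$ gives $p=J_r^Ap$, whence $0\in Ap$. Thus $A^{-1}0$ is defined by continuous affine inequalities in $p$, and is closed and convex. □

## 2 Weak and strong convergence theorems

The following assumptions hold throughout this section.

- The mappings $A_1,\dots,A_m,B_1,\dots,B_l$ are m-accretive with domains in $C$, and $D:=\bigcap_iA_i^{-1}0\cap\bigcap_jB_j^{-1}0\ne\emptyset$.
- The mapping $f:C\to C$ is a contraction with constant $k$.
- The coefficients satisfy $a_0\ge0$, $a:=\min\{a_1,\dots,a_l\}>0$ and $\sum_{j=0}^la_j=1$.
- The sequence $\{x_n\}$ is given by (A), with $\alpha_n,\beta_n,\vartheta_n\in[0,1]$ and $\inf_nr_n>0$.

Put $v_{n,0}=x_n$ and $v_{n,i}=J_{r_n}^{A_i}v_{n,i-1}$, so that $v_{n,m}=S_nx_n$. The points of the $n$th iteration form the set

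$$Z_n=\{v_{n,0},\dots,v_{n,m},\ y_n,\ J_{r_n}^{B_1}y_n,\dots,J_{r_n}^{B_l}y_n,\ W_ny_n,\ u_n,\ x_{n+1}\}.$$

Let $d_n$ be its diameter, and let $c=a/(m+4)^2$.

**Lemma 2.1** *Let $p\in D$ and $R=\max\{\|x_1-p\|,\|f(p)-p\|/(1-k)\}$. For every $n$ we have $\|x_n-p\|\le R$ and*

$$c\,d_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\lambda_nb_n, \tag{2.1}$$

*where*

$$b_n:=\langle f(x_{n+1})-x_{n+1},x_{n+1}-p\rangle+4Rd_n\le10R^2.$$

*Proof* Step 1. All points stay in $K=\{x\in C:\|x-p\|\le R\}$.

The convex set $K$ contains $x_1$ and is invariant under each resolvent, by (1.4). It is also invariant under $f$, because $\|f(x)-p\|\le kR+\|f(p)-p\|\le R$ for $x\in K$. Hence $Z_n\subset K$ for all $n$. It follows that $d_n\le2R$ and $b_n\le10R^2$.

Step 2. Inequality (2.1) holds.

Suppose that $x,z,w\in Z_n$ and $w=tf(x)+(1-t)z$ with $t\in[0,1]$. In $\langle f(x)-z,w-p\rangle$, replace each of $x,z,w$ by $x_{n+1}$. The first factor has norm at most $2R$ and moves by at most $2d_n$. The second has norm at most $R$ and moves by at most $d_n$. So the inner product changes by at most $4Rd_n$, and

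$$\langle w-z,w-p\rangle=t\langle f(x)-z,w-p\rangle\le tb_n. \tag{2.2}$$

Write $\varphi(x)=\|x-p\|^2$. Apply (1.4) to the resolvent steps, and (1.1) with (2.2) to the viscosity steps. Using also the convexity of $\varphi$ in the third line, we get

$$\begin{aligned}
\textstyle\sum_{i=1}^m\|v_{n,i}-v_{n,i-1}\|^2&\le\varphi(x_n)-\varphi(S_nx_n),\\
\|y_n-S_nx_n\|^2&\le\varphi(S_nx_n)-\varphi(y_n)+2\beta_nb_n,\\
\textstyle\sum_{j=1}^la_j\|J_{r_n}^{B_j}y_n-y_n\|^2&\le\varphi(y_n)-\varphi(W_ny_n),\\
\|u_n-W_ny_n\|^2&\le\varphi(W_ny_n)-\varphi(u_n)+2\vartheta_nb_n,\\
\|x_{n+1}-u_n\|^2&\le\varphi(u_n)-\varphi(x_{n+1})+2\alpha_nb_n.
\end{aligned}$$

The right sides add up to the right side of (2.1). The left sides add up to at least $a\mu^2$, where $\mu$ is the largest distance occurring in them. By convexity, $\|W_ny_n-y_n\|\le\mu$ as well. Hence any two points of $Z_n$ are joined by at most $m+4$ segments of length at most $\mu$. Therefore $c\,d_n^2\le a\mu^2$, which proves (2.1). □

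**Lemma 2.2** *If $d_n\to0$ and $x_{n+1}\rightharpoonup x$ along an infinite set of indices, then $x\in D$.*

*Proof* Let $A$ be any of the $A_i$ or $B_j$. Each $Z_n$ contains a point $z_n$ together with $w_n=J_{r_n}^Az_n$. Along the given indices, $w_n\rightharpoonup x$ and $(z_n-w_n)/r_n\to0$. With $q=J_1^Ax$, (1.2) and accretivity yield

$$0\le\Big\langle\frac{z_n-w_n}{r_n}-(x-q),\,w_n-q\Big\rangle\longrightarrow-\|x-q\|^2.$$

So $x=q$, that is, $0\in Ax$. □

**Theorem 2.1** *Under the assumptions of this section, suppose that $\sum_n\lambda_n<\infty$. Then $\{x_n\}$ has a weak limit $v_0\in D$, and*

$$\lim_{n\to\infty}\|x_n-v_0\|=\min_{y\in D}\lim_{n\to\infty}\|x_n-y\|.$$

*Proof* Let $p\in D$. By (2.1), the nonnegative quantity $\|x_n-p\|^2+20R^2\sum_{i\ge n}\lambda_i$ drops by at least $c\,d_n^2$ at step $n$. Hence $d_n\to0$, and $h(p)=\lim_n\|x_n-p\|$ exists.

Let $v_0$ be any weak cluster point of the bounded sequence $\{x_n\}$. By Lemma 2.2, $v_0\in D$. For $y\in D$, expand $\|(x_n-v_0)+(v_0-y)\|^2$ and pass to the limit along a subsequence converging weakly to $v_0$. This gives

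$$h(y)^2=h(v_0)^2+\|v_0-y\|^2.$$

Thus $v_0$ is the unique minimizer of $h$ on $D$. In particular there is only one weak cluster point, so $x_n\rightharpoonup v_0$. □

**Theorem 2.2** *Under the assumptions of this section, suppose that $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Then $x_n\to p_0$, where $p_0$ is the only point of $D$ such that*

$$\langle f(p_0)-p_0,p_0-q\rangle\ge0\qquad\text{for all }q\in D. \tag{2.3}$$

*Proof* By Lemma 1.1, $D$ is closed and convex. Condition (2.3) says that $p_0=P_Df(p_0)$, so it has exactly one solution by Banach's principle. Take $p=p_0$ in Lemma 2.1 and put $e_n=\|x_n-p_0\|^2$. Fix $\delta>0$ and let

$$N=\{n:\ e_n-e_{n+1}<2\delta\lambda_n\}.$$

This set is infinite, since otherwise $\sum\lambda_n=\infty$ would force $e_n\to-\infty$.

Step 1. $\limsup_{n\in N}e_{n+1}\le\delta/(1-k)$.

For $n\in N$, inequality (2.1) gives

$$0\le c\,d_n^2<2\lambda_n(b_n+\delta). \tag{2.4}$$

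Since $b_n\le10R^2$ and $\lambda_n\to0$, we have $d_n\to0$ along $N$. Inequality (2.4) also shows that $b_n+\delta>0$. As $f$ is $k$-Lipschitz, we obtain

$$0<b_n+\delta\le\langle f(p_0)-p_0,x_{n+1}-p_0\rangle-(1-k)e_{n+1}+4Rd_n+\delta,\qquad n\in N.$$

By Lemma 2.2, every weak cluster point of the bounded sequence $\{x_{n+1}\}_{n\in N}$ lies in $D$. By (2.3), the inner product above therefore has upper limit at most $0$ along $N$. This proves Step 1.

Step 2. $e_n\to0$.

For $n\notin N$ we have $e_{n+1}\le e_n$. So for every $n\ge\min N$ we have $e_{n+1}\le e_{n'+1}$, where $n'$ is the largest element of $N$ not exceeding $n$. Since $n'\to\infty$, Step 1 gives $\limsup_ne_n\le\delta/(1-k)$. As $\delta>0$ was arbitrary, $x_n\to p_0$. □

**Remark 2.1** These theorems contain Theorems 2.1 and 2.2 of [5], because positive numbers $r_n$ tending to $\infty$ or to $r^*>0$ are bounded away from zero. The four bounded variation conditions are not needed, and $\{r_n\}$ need not have a limit in either theorem. The divergence of $\sum\lambda_n$ may come from any of the three weights.

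**Remark 2.2** Adapting the arguments based on (1.3) to scheme (A) involves three tasks.

1. One derives (1.3). This multiplies three contraction factors and leaves three inner products, at $y_n$, $u_n$ and $x_{n+1}$; compare [5, (2.39)]. Here this task becomes a telescoping sum with one inner product and one error quantity, $d_n$.
2. One shows that certain weak cluster points lie in $D$. This task remains, as Lemma 2.2.
3. One proves that (1.3) forces $e_n\to0$. Maingé's method needs a separate argument when $\{e_n\}$ is eventually nonincreasing, since the indices of increase then run out. The argument of [14], which also permits vanishing resolvent parameters, absorbs the residual into the error term, truncates the recursion and iterates it using an infinite product. Here $N$ is always infinite, and (2.4) gives both the vanishing of the residuals and the bound on the error. There is no second case and no recursion to solve.
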